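\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,esint,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\e}{\varepsilon}

\title[Exceptional population sizes in the replicator limit]{Exceptional population sizes in the replicator limit of a Moran process with Sobolev payoffs: Sharp thresholds}
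\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the Eulerian replicator limit of the weak-selection Moran process extends to nonlinear payoffs of class $C^\gamma\cap W^{1,p}$, when the replicator field has bounded divergence and the initial laws have bounded density. For $M\geq 4$ strategies and $1\le p<M-2$, the answer is governed by an explicit exponent $\kappa$, which depends on $M$, $\gamma$, $p$, and the strength of selection. The laws converge to the DiPerna--Lions solution outside a set of population sizes that is finite if $\kappa\le0$ and has $o(Q^\kappa)$ elements below $Q$ if $\kappa>0$. For $0<\kappa\le1$ we construct payoffs showing that this exponent cannot be lowered. For $\kappa>1$ we construct a payoff and initial laws for which the process converges, along all population sizes, to a singular solution of the continuity equation. For $p\ge M-2$ no population sizes need to be excluded.
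\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Deterministic models of selection are usually justified as limits of finite populations. In evolutionary game theory~\cite{HofSig98,San10}, the state of a population with $M$ strategies is the vector $\lambda$ of their proportions, a point of the simplex $\Delta$. If the $i$-th strategy earns the payoff $\pi_i(\lambda)$, the standard deterministic model is the replicator dynamics
\begin{equation}\label{eq:replicator}
\frac{\mathrm{d}}{\mathrm{d}t}\lambda=b(\lambda)\,,\qquad b_i(\lambda):=\lambda_i\Big(\pi_i(\lambda)-\sum_{j=1}^M\lambda_j\pi_j(\lambda)\Big)\,.
\end{equation}
Its finite counterpart is the Moran process with $N$ agents. At each time step, of length $\tau$, one agent is drawn with probability proportional to the fitness $1-w+w\pi_i(\lambda)$ of its strategy, and its offspring replaces a uniformly drawn agent.

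Morandotti and Orlando~\cite{MorOrl25} connected the two models for matrix payoffs in the weak selection regime
\begin{equation}\label{eq:scaling}
N\sim\tau^{-\alpha}\,,\qquad w\sim\tau^{1-\alpha}\,,\qquad \tfrac12<\alpha<1\,.
\end{equation}
Their proof is Eulerian. The laws $\Lambda^N_t$ of the proportions are compact in the Wasserstein distance, their limits solve
\begin{equation}\label{eq:CE}
\partial_t\Lambda_t+\div(b\Lambda_t)=0\,,
\end{equation}
and uniqueness for~\eqref{eq:CE} identifies the limit. Compactness needs only continuous payoffs. Moreover, by the theory of DiPerna and Lions~\cite{DiPLio89}, bounded solutions of~\eqref{eq:CE} are unique when $b$ is a Sobolev field with bounded divergence. This suggests that the result should extend to such fields, provided that the initial laws have bounded density.

The objective of this paper is to find exactly when this extension holds. We consider the class $\A^{\gamma,p}$ of payoffs in $C^\gamma\cap W^{1,p}$ with $\div b\in L^\infty$, where $0<\gamma<1$ and $1\le p<\infty$. We always start from laws bounded by a constant times the uniform law on the states of the process. Set
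\begin{equation}\label{eq:exponents}
d:=M-1\,,\qquad \theta:=1-\frac1{2\alpha}\,,\qquad q:=p+\frac{d-p}{\gamma}\,,\qquad \kappa:=\theta q-d\,.
\end{equation}
For $M\ge4$ and $p<M-2$, Theorems~\ref{thm:limit} and~\ref{thm:example} give the following trichotomy.
\begin{itemize}
\item If $\kappa\le0$, then for every payoff in $\A^{\gamma,p}$ the laws converge to the DiPerna--Lions solution.
\item If $0<\kappa\le1$, then for every payoff in $\A^{\gamma,p}$ they converge to it outside a set of population sizes with $o(Q^\kappa)$ elements in $[1,Q]$. This set has density zero. For every $\sigma<\kappa$ there is a payoff for which it must be infinite, with at least $cQ^\sigma$ elements in $[1,Q]$ for large $Q$.
\item If $\kappa>1$, then there are a payoff in $\A^{\gamma,p}$ and initial laws for which $\Lambda^N_t$ converges on $[0,1]$, along all integers $N$, to a solution of~\eqref{eq:CE} that is singular at time $1$.
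\end{itemize}
For example, if $M=4$, $p=1$, and $\gamma=\frac14$, the three regimes are $\alpha\le\frac34$, $\frac34<\alpha\le\frac9{10}$, and $\alpha>\frac9{10}$. Thus the range~\eqref{eq:scaling}, on which the limit always holds for matrix payoffs, splits in three. At fixed $N$, failure corresponds to stronger selection and hence to \emph{smaller} noise. The picture is completed by Proposition~\ref{prop:large}: for $M\geq3$ and $p\ge M-2$, convergence holds along all integers.

Limits of population processes with Lipschitz rates go back to~\cite{Kur70,BenWei03}; for the Moran process see~\cite{TraClaHau05,ChaSou09}. The closest result to ours is due to Almi, Durastanti, Morandotti, Orlando, and Solombrino~\cite{ADMOS26}. For continuous payoffs, on general strategy spaces, they prove that a subsequence converges to some weak solution. We address which solution is obtained, and along which subsequences. On the numerical side, Schlichting and Seis~\cite{SchSei17} prove convergence to the DiPerna--Lions solution for the upwind scheme, which they also interpret as a Markov chain; see also~\cite{BenJab19,CCCDS25}. That scheme uses averaged fluxes. The Moran process instead reads the payoffs at the points of $N^{-1}\Z^d$, and this causes the phenomena above.

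Any counterexample needs a field whose trajectories are nonunique for a set of initial points of positive measure. Sobolev fields with this property were first found by Bru\`e, Colombo, and De Lellis~\cite{BruColDeL21}, and autonomous ones by Giri and Sorella~\cite{GirSor22}. H\"older continuous examples are due to Kumar~\cite{Kum23}, whose construction is one ingredient of ours. It does not suffice by itself, since Theorem~\ref{thm:limit} applies to such fields too: for $\kappa\le0$, the Moran process avoids their anomalous trajectories.

Let us explain the exponent $\kappa$. For $N$ of order $Q$, the fluctuations of the process have size $Q^{-\theta}$. A bump of height $a$ and bounded $C^\gamma$ norm has width at least $a^{1/\gamma}$, and at this width it contributes $a^q$ to $\int|\D b|^p$. A payoff can therefore carry about $Q^{\theta q}$ bumps that are higher than the noise. Each population size uses about $Q^d$ points, so there are enough bumps for $Q^\kappa$ population sizes.

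In Section~\ref{sec:sampling} we show that no payoff can do better, by a second moment estimate for unions of grids. In Section~\ref{sec:limit} we compare the process, in relative entropy, with a chain whose fluxes have bounded discrete divergence. In Section~\ref{sec:example} we place the bumps so that they steer the process into Kumar's anomalous trajectories. There the main difficulty is that points of different grids can be much closer than the width of a bump. We show that such clusters lie in affine subspaces of codimension two, on which the divergence constraint is no obstruction.

\section{Notation and basic definitions}

\subsubsection*{The simplex}
Throughout, $M\ge3$, $d=M-1$, and $n:=M-2$. We identify $\Delta$ with $\{x\in[0,1]^d: x_1+\dots+x_d\le1\}$ and put $x_M:=1-x_1-\dots-x_d$. With $e_1,\dots,e_d$ the standard basis and $e_M:=0$, we set $e_{ij}:=e_i-e_j$. Then
\begin{equation}\label{eq:g}
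b=\sum_{i\ne j}g_{ij}\,e_{ij}\,,\qquad g_{ij}(x):=x_ix_j\pi_i(x)\,.
\end{equation}
We write $\Leb$ for the normalized Lebesgue measure on $\Delta$, and $\Leb_N$ for the uniform probability on $\Delta_N:=\Delta\cap N^{-1}\Z^d$. Convergence in the $1$-Wasserstein distance $\W_1$ on $\Delta$ is the same as weak convergence.

\subsubsection*{Payoffs}
A map $\pi\colon\Delta\to\R^M$ belongs to $\A^{\gamma,p}$ if it is $\gamma$-H\"older continuous on $\Delta$, of class $W^{1,p}$ in the interior, and $c_b:=\|\div b\|_{L^\infty(\Delta)}<\infty$. By reflection and cut-off, we extend $g=(g_{ij})$, and hence $b$, to compactly supported functions in $C^\gamma\cap W^{1,p}(\R^d)$. The H\"older seminorm is denoted by $[\,\cdot\,]_\gamma$. Since $|b_i(x)|\le Cx_i$ on $\Delta$, every solution of~\eqref{eq:replicator} that starts in the interior of $\Delta$ stays there.

\subsubsection*{The DiPerna--Lions solution}
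We use the following result of Ambrosio~\cite{Amb04}, which extends~\cite{DiPLio89}. Let $B$ be a bounded, compactly supported $BV$ field on $\R^d$ with $\div B\in L^\infty$. Then there is a map $\Psi$ such that $\Psi(\cdot,x)$ is an integral curve of $B$ starting at $x$ for a.e.\ $x$, and $\Psi(t,\cdot)$ pushes the Lebesgue measure to a measure with density at most $e^{t\|\div B\|_\infty}$. For a bounded initial density $\Lambda_0$, the curve $\Psi(t,\cdot)_\#\Lambda_0$ is the only solution of the continuity equation whose density is bounded on bounded time intervals.

This applies to $B=b\mathbf 1_\Delta$, because the normal component of $b$ vanishes on $\partial\Delta$. We call $\Psi(t,\cdot)_\#\Lambda_0$ the \emph{DiPerna--Lions solution}.

\section{The discrete stochastic process}

\subsubsection*{Scaling}
We index the processes by the population size. Fix $\alpha\in(\frac12,1)$ and weights $w=w_N$ with $w_NN^{1/\alpha-1}\to1$. Set $\tau=\tau_N:=w_N/N$ and $t_h:=h\tau$. Then~\eqref{eq:scaling} holds, $0<\theta<\frac12$, and
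\begin{equation}\label{eq:noise}
\tau N^2=Nw\sim N^{2\theta}\,.
\end{equation}

\subsubsection*{Transition probabilities}
Let $f_i:=1-w+w\pi_i$ and $\overline f(x):=\sum_ix_if_i(x)$. We take $N$ so large that all $f_i$ lie in $[\frac12,2]$. The proportions $\lambda^N(t_h)$ form a Markov chain on $\Delta_N$ with
\begin{equation}\label{eq:P}
P\Big(x,x+\frac{e_{ij}}N\Big)=\frac{(1-w)x_ix_j+wg_{ij}(x)}{\overline f(x)}\quad(i\ne j)\,,\qquad P(x,x)=\sum_{i=1}^M\frac{x_i^2f_i(x)}{\overline f(x)}\,.
\end{equation}
As in~\cite{ADMOS26}, payoffs are evaluated at the current proportions, without a correction for self-interaction. We denote by $\lambda^N(t)$ the piecewise affine interpolation, by $\overline\lambda{}^N(t)$ the piecewise constant one, and by $\Lambda^N_t$ the law of $\lambda^N(t)$.

\subsubsection*{Initial conditions}
Laws $\Lambda^N_0$ on $\Delta_N$ are \emph{well prepared} if $\Lambda^N_0\le C_0\Leb_N$ for some constant $C_0$ and $\W_1(\Lambda_0^N,\Lambda_0)\to0$ for some $\Lambda_0$. In this case $\Lambda_0\le C_0\Leb$. We say that \emph{the replicator limit holds along} an infinite set $\Ns\subset\N$ if, for all well prepared laws and all $t\ge0$,
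\[
\W_1\big(\Lambda^N_t,\Psi(t,\cdot)_\#\Lambda_0\big)\to0\qquad\text{as }N\to\infty\,,\ N\in\Ns\,.
\]

\subsubsection*{Compactness}
The next lemma is a pathwise form of the compactness results in~\cite{MorOrl25,ADMOS26}.

\begin{lemma}\label{lem:compact}
Let $\pi$ be continuous and $T>0$. Then
\begin{equation}\label{eq:doob}
\lambda^N(t)=\lambda^N(0)+\int_0^t\frac{b}{\overline f}\big(\overline\lambda{}^N(t')\big)\d t'+Z^N(t)\,,\qquad \E\Big[\sup_{t\le T}|Z^N(t)|^2\Big]\le C_TN^{-2\theta}\,,
\end{equation}
where $Z^N$ interpolates a martingale. The laws of $\lambda^N$ on $C([0,T];\Delta)$ are tight. Every limit point is concentrated on solutions of~\eqref{eq:replicator}, so its time marginals solve~\eqref{eq:CE}.
\end{lemma}

\begin{proof}
By~\eqref{eq:g} and~\eqref{eq:P}, the mean increment from $x$ is $\tau b(x)/\overline f(x)$. Increments are bounded by $C/N$, so Doob's inequality and~\eqref{eq:noise} give~\eqref{eq:doob}. The curves $\lambda^N-Z^N$ are equi-Lipschitz and $Z^N\to0$ uniformly in probability, which gives tightness. Finally, $\overline f\to1$ uniformly and $b$ is uniformly continuous. Hence the continuous functional $\sup_{t\le T}|\lambda(t)-\lambda(0)-\int_0^tb(\lambda)|$ vanishes almost surely under every limit point.
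\end{proof}

\section{Sampling errors on the population grids}\label{sec:sampling}

For a continuous, compactly supported function $g$ on $\R^d$, we measure the difference between point values and local averages by the seminorm
\[
\err_N(g):=\bigg(N^{-d}\sum_{x\in N^{-1}\Z^d}\Big(\fint_{B(x,M^2/N)}|g(x')-g(x)|\d x'\Big)^2\bigg)^{1/2}.
\]
We show that it is smaller than the noise for all but few $N$.

\begin{proposition}\label{prop:sampling}
Let $d\ge3$, $1\le p<d$, and let $g\in C^\gamma\cap W^{1,p}(\R^d)$ have compact support. There is a set $\Ex\subset\N$ such that $N^\theta\err_N(g)\to0$ as $N\to\infty$ outside $\Ex$, and
\begin{equation}\label{eq:size}
\Ex\text{ is finite if }\kappa\le0\,,\qquad \#(\Ex\cap[1,Q])=o(Q^\kappa)\text{ if }\kappa>0\,.
\end{equation}
\end{proposition}

The proof relies on an estimate averaged over an arbitrary set of grids.

\begin{lemma}\label{lem:average}
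Assume in addition that $q>2d$, that $g$ is supported in a fixed ball, that $[g]_\gamma\le1$, and that $A:=\int|\D g|^p\le1$. For every nonempty set $S\subset\N\cap[Q,2Q]$, $Q\geq 1$,
\[
\Big(\frac1{\#S}\sum_{N\in S}\err_N(g)^2\Big)^{1/2}\le C\Big(\frac{A}{\#S\,Q^d}\Big)^{1/q}+CQ^{-1/2}\,,
\]
where $C$ depends only on $d,p,\gamma$, and the ball.
\end{lemma}

\begin{proof}
Let $\mu:=\frac1{\#S}\sum_{N\in S}N^{-d}\sum_{x\in N^{-1}\Z^d}\delta_x$. This measure is $\Z^d$-periodic, with mass one per period. Fix a smooth even probability density $\phi$ supported in the unit ball, and put $\phi_r:=r^{-d}\phi(\cdot/r)$ and $m_r:=\mu*\phi_r$.

The Fourier coefficients of the term of $\mu$ with index $N$ equal $1$ on $N\Z^d$ and $0$ elsewhere. Also, $\sum_{\xi\in\Z^d\setminus\{0\}}|\hat\phi(t\xi)|^2\le Ct^{-d}$ for every $t>0$. By Parseval's identity,
\begin{equation}\label{eq:variance}
\int_{[0,1]^d}|m_r-1|^2\le\frac{C}{(\#S)^2}\sum_{N,N'\in S}\big(r\operatorname{lcm}(N,N')\big)^{-d}\le\frac{C}{\#S\,Q^dr^d}\,.
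\end{equation}
For the last inequality, fix $N$ and write $N'/N=u/v$ in lowest terms. Then $\operatorname{lcm}(N,N')=Nu$ and $v\le2u$, and $\sum_u u^{1-d}<\infty$ since $d\ge3$.

Let $a_r(x):=\fint_{B(x,r)}\fint_{B(x,r)}|g(x')-g(x'')|\d x'\d x''$. Telescoping the averages of $g$ over the radii $r=2^{-i}M^2/Q$, $i\ge0$, we find that the quantity to be estimated is at most $C\sum_r\|a_r\|_{L^2(\mu)}$. The functions $a_r$ are supported in a fixed bounded set, and
\[
\|a_r\|_\infty\le Cr^\gamma\,,\qquad\int a_r^p\le Cr^pA\,,\qquad a_r(x)\le4^da_{2r}(x')\ \text{ for }|x-x'|\le r\,.
\]
The third property gives $\int a_r^2\d\mu\le C\int a_{2r}^2m_r\d x$. The region $\{m_r\le2\}$ contributes at most $C\|a_{2r}\|_\infty\|a_{2r}\|_{L^1}\le Cr$. On its complement $m_r\le2|m_r-1|$. We apply H\"older's inequality for the measure $m_r\d x$, then the Cauchy--Schwarz inequality and~\eqref{eq:variance}:
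\[
\int_{\{m_r>2\}}a_{2r}^2m_r\le C\Big(\int a_{2r}^d|m_r-1|\Big)^{2/d}\le C\Big(\frac{r^{\gamma(2d-p)+p}A}{\#S\,Q^dr^d}\Big)^{1/d}.
\]
Define $r_0$ by $r_0^{\gamma q}=A/(\#S\,Q^d)$. Since $\gamma q=\gamma p+d-p$, we have proved that
\[
\|a_r\|_{L^2(\mu)}\le Cr^{1/2}+Cr^\gamma(r_0/r)^{\gamma q/(2d)}\,.
\]
We use this bound for $r>r_0$, and the bound $Cr^\gamma$ for $r\le r_0$. As $q>2d$, the sum over $r$ is at most $CQ^{-1/2}+Cr_0^\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
If $q\le2d$, then $\kappa<0$. In that case we decrease $\gamma$ until $2d<q<d/\theta$, which keeps $\kappa<0$. So we may assume $q>2d$, and also $[g]_\gamma\le\frac12$.

Given $\e\in(0,1)$, write $g=g_1+g_2$, where $g_1$ is a mollification of $g$, $[g_2]_\gamma\le1$, and $\int|\D g_2|^p\le\e$. Then $\err_N(g_1)\le C_\e/N$. Let
\[
S(Q,\e):=\big\{N\in\N\cap[Q,2Q]:\err_N(g)>\e^{1/(2q)}Q^{-\theta}\big\}\,.
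\]
If this set is nonempty, Lemma~\ref{lem:average} applied to $g_2$ gives
\[
\e^{1/(2q)}Q^{-\theta}\le C\Big(\frac{\e}{\#S(Q,\e)\,Q^d}\Big)^{1/q}+C_\e Q^{-1/2}\,.
\]
Since $\theta<\frac12$, it follows that $\#S(Q,\e)\le C\e^{1/2}Q^\kappa$ for all $Q$ large enough in terms of $\e$. Choose $\e_m\to0$ so slowly that this holds for $(Q,\e)=(2^m,\e_m)$ and all large $m$. The set $\Ex:=\bigcup_mS(2^m,\e_m)$ has the required properties.
\end{proof}

\section{Eulerian estimate and large population limit}\label{sec:limit}

To identify the limit, it is enough to show that it has bounded density.

\begin{proposition}\label{prop:density}
Let $\pi\in\A^{\gamma,p}$ and let the initial laws be well prepared. Consider a sequence of population sizes along which $N^\theta\err_N(g)\to0$ and $\lambda^N$ converges in law in $C([0,T];\Delta)$. Then the time marginals of the limit satisfy $\Lambda_t\le4C_0e^{2c_bt}\Leb$.
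\end{proposition}

\begin{proof}
Fix $\delta>0$ and let $K_\delta:=\{x\in\Delta:\min_{i\le M}x_i>\delta\}$. Constants may depend on $\delta$, $T$, and $C_0$, and $N$ is large. We compare the process with a chain that uses averaged payoffs.

Let $\Xi$ have the density $\phi$ from the previous section, and let $U_{lm}$, $l\ne m$, be uniform on $[-\frac12,\frac12]$, all these variables being independent. For $i\ne j$ set
\[
F_{ij}(x):=\E\Big[g_{ij}\Big(x+\frac1N\Big(\Xi+\frac{e_{ij}}2+\sum_{(l,m)\ne(i,j)}U_{lm}e_{lm}\Big)\Big)\Big]\,.
\]
The random shift has density at most $CN^d$ and length at most $M^2/N$. Therefore
\begin{equation}\label{eq:Fg}
\int\sum_{i\ne j}|F_{ij}-g_{ij}|^2\d\Leb_N\le C\err_N(g)^2\,.
\end{equation}
A difference quotient in the direction $e_{ij}$ restores the missing variable $U_{ij}$. Thus, by~\eqref{eq:g}, for $x\in K_\delta$,
\begin{equation}\label{eq:discretediv}
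\sum_{i\ne j}\Big(F_{ij}(x)-F_{ij}\Big(x-\frac{e_{ij}}N\Big)\Big)=\frac1N\,\E\Big[\div b\Big(x+\frac1N\Big(\Xi+\sum_{l\ne m}U_{lm}e_{lm}\Big)\Big)\Big]\ge-\frac{c_b}N\,.
\end{equation}

The functions $\Phi_{ij}(x):=(1-w)x_ix_j+wF_{ij}(x)$ are positive on $K_{\delta/2}$. For $x\in K_\delta\cap\Delta_N$ define $\widetilde P(x,x+e_{ij}/N):=\Phi_{ij}(x)/\overline f(x)$, and let $\widetilde P(x,x)$ be the remaining mass. It is positive, because it differs by $O(w)$ from $P(x,x)\ge1/(4M)$. We stop both chains when they leave $K_\delta$, and start both from $\Lambda^N_0$.

For $x'\in K_\delta\cap\Delta_N$, we use~\eqref{eq:discretediv} and the identity
\[
\sum_{i\ne j}\Big(\Big(x_i'-\frac1N\Big)\Big(x_j'+\frac1N\Big)-x_i'x_j'\Big)=-\frac{M(M-1)}{N^2}
\]
to obtain
\[
\begin{split}
\sum_{x\in K_\delta\cap\Delta_N}\overline f(x)\widetilde P(x,x')&\le\overline f(x')+\sum_{i\ne j}\Big(\Phi_{ij}\Big(x'-\frac{e_{ij}}N\Big)-\Phi_{ij}(x')\Big)\\
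&\le\overline f(x')+c_b\tau\le(1+2c_b\tau)\overline f(x')\,.
\end{split}
\]
Let $\mu_h$ be the restriction to $K_\delta$ of the law of the stopped $\widetilde P$-chain at step $h$. Since $\mu_0\le2C_0\overline f\Leb_N$, induction gives
\begin{equation}\label{eq:muh}
\mu_h\le2C_0(1+2c_b\tau)^h\,\overline f\Leb_N\le4C_0e^{2c_bt_h}\Leb_N\,.
\end{equation}

On $K_\delta$ all the probabilities in~\eqref{eq:P} are bounded below. Bounding the relative entropy $H$ by the $\chi^2$ divergence, we get
\[
H\big(\widetilde P(x,\cdot)\,\big|\,P(x,\cdot)\big)\le Cw^2\sum_{i\ne j}|F_{ij}(x)-g_{ij}(x)|^2\,.
\]
By the chain rule for entropy, \eqref{eq:muh}, and~\eqref{eq:Fg}, the entropy of the stopped $\widetilde P$-path up to time $T$ relative to the stopped $P$-path is at most
\[
C\frac{w^2}{\tau}\err_N(g)^2=CNw\err_N(g)^2\to0\,.
\]
By Pinsker's inequality, the total variation distance between the two path laws tends to zero. Hence, for every continuous $\psi\ge0$ and $t\le T$,
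\[
\limsup_N\E\big[\psi(\lambda^N(t))\mathbf 1_{\{\lambda^N([0,t])\subset K_\delta\}}\big]\le4C_0e^{2c_bt}\int\psi\d\Leb\,.
\]
The functional in brackets is lower semicontinuous, so the bound passes to the limit law. Under that law, almost every path solves~\eqref{eq:replicator} and starts in the interior of $\Delta$, hence stays there. Letting $\delta\to0$ concludes the proof.
\end{proof}

We can now prove the positive half of the trichotomy.

\begin{theorem}\label{thm:limit}
Let $M\ge4$, $1\le p<M-1$, $0<\gamma<1$, and $\frac12<\alpha<1$. For every $\pi\in\A^{\gamma,p}$ there is a set $\Ex\subset\N$, depending only on $\pi$ and these parameters, such that~\eqref{eq:size} holds and the replicator limit holds along every infinite subset of $\N\setminus\Ex$.
\end{theorem}

\begin{proof}
Take $\Ex$ from Proposition~\ref{prop:sampling}, applied to $g=(g_{ij})$. By Lemma~\ref{lem:compact} and Proposition~\ref{prop:density}, every sequence tending to infinity outside $\Ex$ has a subsequence along which $\Lambda^N_t$ converges, for all $t\le T$, to a solution of~\eqref{eq:CE} with bounded density and initial datum $\Lambda_0$. This is the DiPerna--Lions solution.
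\end{proof}

\section{A payoff with a singular large population limit}\label{sec:example}

The main result of this paper shows that Theorem~\ref{thm:limit} is sharp for $p<M-2$.

\begin{theorem}\label{thm:example}
Let $M\ge4$, $1\le p<M-2$, $0<\gamma<1$, and $\frac12<\alpha<1$. Let $\sigma\in[0,1]$ satisfy $\sigma<\kappa$. There are a payoff $\pi\in\A^{\gamma,p}$ with $\div b=0$, a nonempty open set $U\subset\Delta$, and an infinite set $\Ns\subset\N$ with the following properties.
\begin{enumerate}
\item[(i)] $\#(\Ns\cap[1,Q])\ge cQ^\sigma$ for some $c>0$ and all large $Q$. If $\sigma=1$, then $\Ns$ contains every $N\ge2$.
\item[(ii)] If $\Lambda^N_0=\Leb_N$, the DiPerna--Lions solution is constantly equal to $\Leb$. However, for every $t\in(0,1]$, every limit point of $(\Lambda^N_t)_{N\in\Ns}$ has a nonzero singular part.
\item[(iii)] If the initial laws are well prepared and $\Lambda_0(U)=1$, then $\Lambda^N_t$ converges along $\Ns$, for all $t\in[0,1]$, to a solution $\Lambda_t$ of~\eqref{eq:CE} such that $\Lambda_1\perp\Leb$.
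\end{enumerate}
\end{theorem}

The field $b$ will be the sum of a constant flow, a system of merging tubes, and a correction that pushes the process into the tubes.

\subsubsection*{Parameters}
Since $\sigma<\kappa$, we can fix $s,\nu>0$ with
\begin{equation}\label{eq:parameters}
\frac{d+\sigma}q<s<s(1+\nu)<\theta\,.
\end{equation}
From $\gamma q=d-(1-\gamma)p<d$ we get $\gamma<s<\frac12$. It follows that $\gamma(1+\nu)<1$ and $\gamma q\le d-\frac12$, so that
\begin{equation}\label{eq:sgamma}
\frac s\gamma>\frac{d+\sigma}{d-1/2}\ge1+\frac\sigma n\,.
\end{equation}
Set $Q_j:=2^{j/s}$, $L_j:=\lceil Q_j^{1-\sigma}/2\rceil$, and
\[
\Ns_j:=L_j\N\cap(Q_{j-1},Q_j]\,,\qquad\Ns:=\bigcup_{j\ge1}\Ns_j\,,\qquad G_j:=\bigcup_{N\in\Ns_j}\Delta_N\,.
\]
As $Q_{j-1}\le Q_j/4$, the set $\Ns_j$ is nonempty and $\#\Ns_j\asymp Q_j^\sigma$ for large $j$. This gives (i), and also $\#G_j\le CQ_j^{d+\sigma}$. We introduce the two lengths
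\[
\rho_j:=2^{-1-(1+\nu)j}\,,\qquad\eta_j:=(j^62^{-j})^{1/\gamma}\,.
\]
By~\eqref{eq:parameters} and~\eqref{eq:sgamma}, as $j\to\infty$ and uniformly for $N\in\Ns_j$,
\begin{equation}\label{eq:scales}
\eta_j=o\big(Q_j^{-1-\sigma/n}\big)=o(1/N)\,,\qquad N^{-\theta}=o(\rho_j/j)\,.
\end{equation}

\subsubsection*{Coordinates}
Write $x=x_*+\varsigma(z,y)$, where $x_*$ is the barycenter of $\Delta$ and $(z,y)\in\R\times\R^n$. The constant $\varsigma>0$ is so small that the box $[-3,3]^d$, in the coordinates $(z,y)$, lies in the interior of $\Delta$. From now on we use these coordinates, and we set $U:=(-\frac12,0)\times(-\frac14,\frac14)^n$.

Let $\xi\wedge y:=\xi\otimes y-y\otimes\xi$. The row-wise divergence of a smooth antisymmetric matrix field is divergence free. In $\R^m$, $m\ge2$, the field $\frac1{m-1}\div(\chi(y)\,\xi\wedge y)$ equals $\xi$ on every open set where the cut-off $\chi$ equals $1$. Since $n\ge2$, this provides smooth divergence-free fields
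\begin{itemize}
\item $b^0$ on $\R^d$, supported in $(-3,3)^d$ and equal to $(1,0)$ on $[-2,2]^d$;
\item $W[\xi]$ on $\R^n$, supported in $(-2^\nu,2^\nu)^n$ and equal to $\xi$ on $[-R,R]^n$, where $R:=2^{\nu/2}$.
\end{itemize}

\subsubsection*{Merging tubes}
This part is a version of Kumar's construction~\cite{Kum23}, with pauses inserted. Divide $(0,1]$ into the intervals
\[
I_j:=\Big[\frac1{2j+1},\frac1{2j}\Big]\,,\qquad J_j:=\Big[\frac1{2j},\frac1{2j-1}\Big]\,,\qquad j\ge1\,.
\]
Let $r_j\colon\R\to\R$ be smooth and nonincreasing, equal to $2^{-j-1}$ to the left of $J_j$ and to $\rho_{j-1}/2$ to its right, with $|r_j'|\le Cj^22^{-j}$ and $|r_j''|\le Cj^42^{-j}$. For a finite or infinite word $\omega=(\omega_1,\omega_2,\dots)$ with letters in $\{\pm1\}^n$, put
\[
Y_\omega(z):=\sum_ir_i(z)\omega_i\,.
\]
These curves take values in $[-\frac12,\frac12]^n$ and have uniformly bounded first and second derivatives. If $\omega$ has length $|\omega|=j$ and $z\le\frac1{2j}$, then $Y_\omega(z)=Y_\omega(0)$. These points are the centers of the dyadic subcubes of $[-\frac12,\frac12]^n$ of side $2^{-j}$. Define
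\[
u_j(z,y):=r_j'(z)\sum_{|\omega|=j}\Big(0,\,W[\omega_j]\Big(\frac{y-Y_\omega(z)}{\rho_j}\Big)\Big)\,.
\]
This smooth field is divergence free and vanishes unless $z\in J_j$. For $z\in J_j$, the term with index $\omega$ is supported in the open cube with center $Y_\omega(z)$ and half-side $2^\nu\rho_j=\rho_{j-1}/2$. Since $\rho_{j-1}/2\le r_j\le2^{-j-1}$, this cube lies in the dyadic cube centered at $Y_\omega(0)$. The terms thus have disjoint supports, and
\[
\|u_j\|_\infty\le Cj^22^{-j}\,,\qquad\|\D u_j\|_\infty\le Cj^42^{-j}/\rho_j\,,\qquad|\operatorname{supp}u_j|\le C2^{-\nu nj}\,.
\]
Consequently,
\begin{equation}\label{eq:unorms}
[u_j]_\gamma\le Cj^42^{-(1-\gamma(1+\nu))j}\,,\qquad\int|\D u_j|^p\le Cj^{4p}2^{-\nu(n-p)j}\,.
\end{equation}
Both bounds decay exponentially. Here we have used $p<n$.

The set
\[
\mathcal C:=\{(z,Y_\omega(z)):0<z\le1\,,\ \omega\text{ infinite}\}
\]
is Lebesgue negligible. Indeed, for fixed $z>0$ and large $j$ we have $\sum_{i>j}r_i(z)\le\rho_j$. The section of $\mathcal C$ at $z$ is then covered by $2^{nj}$ cubes of half-side $\rho_j$, of total volume $2^{-\nu nj}$.

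\subsubsection*{The correction on the grids}
We first locate the clusters of $G_j$. The argument is a variant of the simplex lemma of Davenport and Schmidt; see~\cite{KriThoVel06}.

\begin{lemma}\label{lem:simplex}
For $j$ large, the points of $G_j$ in any cube of side $2\eta_j$ lie in an affine subspace of dimension $d-2$.
\end{lemma}

\begin{proof}
Otherwise the cube contains $d=n+1$ affinely independent points of $G_j$. We return to the original coordinates and keep $n$ of them, in such a way that the projected points $x^0,\dots,x^n$ remain affinely independent. Each $L_jx^i$ belongs to $m_i^{-1}\Z^n$ for an integer $m_i\le Q_j/L_j$. The determinant with rows $(1,L_jx^i)$ is nonzero, so its modulus is at least $(L_j/Q_j)^{n+1}$. It is also at most $C(L_j\eta_j)^n$. Thus $\eta_j^n\ge cL_jQ_j^{-n-1}\ge cQ_j^{-n-\sigma}$, against~\eqref{eq:scales}.
\end{proof}

For $t\in\R$, let
\[
V_j(t):=\dist\big(t,\,2^{-j}(\Z+\tfrac12)+[-\rho_j,\rho_j]\big)^2\,.
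\]
Put $c_j:=-\frac12j^4V_j'$ outside $2^{-j}\Z$, and $c_j:=0$ on $2^{-j}\Z$. Then $|c_j|\le j^42^{-j}$, and $c_j$ is $j^4$-Lipschitz on each component of $\R\setminus2^{-j}\Z$. The drift that we want to add at the points of $G_j$ is
\[
\mathbf c_j(y):=\big(0,c_j(y_1),\dots,c_j(y_n)\big)\,.
\]

Let $\ell_j:=|I_j|/8\ge1/(48j^2)$ and $z_j^m:=\frac1{2j+1}+m\ell_j$, for $m=0,\dots,8$. Fix a smooth $\zeta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For each node $\iota=(z_\iota,y_\iota)\in\eta_j\Z^d$ let $\zeta_\iota(x):=\zeta((x-\iota)/\eta_j)$. We call $\iota$ \emph{active} if
\[
z_\iota\in[z_j^1,z_j^5]\,,\qquad|y_\iota|_\infty\le\tfrac12\,,\qquad G_j\cap\big(\iota+(-\eta_j,\eta_j)^d\big)\ne\emptyset\,.
\]
There are at most $2^d\#G_j$ active nodes.

For an active node, choose a point $x_\iota$ in the last intersection and a subspace as in Lemma~\ref{lem:simplex} containing that intersection. Let $\Pi_\iota$ be the orthogonal projection onto the two-dimensional normal space, and set
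\[
\mathsf A_\iota(x):=\xi_\iota\wedge\Pi_\iota(x-x_\iota)\,,\qquad\xi_\iota:=(2\,\mathrm{Id}-\Pi_\iota)^{-1}\mathbf c_j(y_\iota)\,.
\]
Then $\div\mathsf A_\iota=(\operatorname{tr}\Pi_\iota)\xi_\iota-\Pi_\iota\xi_\iota=\mathbf c_j(y_\iota)$, and $\mathsf A_\iota$ vanishes on the subspace. Therefore the smooth divergence-free field
\[
v_j:=\sum_{\iota\text{ active}}\div(\zeta_\iota\mathsf A_\iota)
\]
satisfies
\begin{equation}\label{eq:vgrid}
v_j(x)=\sum_{\iota\text{ active}}\zeta_\iota(x)\,\mathbf c_j(y_\iota)\qquad\text{for every }x\in G_j\,.
\end{equation}
Moreover, $\|v_j\|_\infty\le Cj^42^{-j}$, $\|\D v_j\|_\infty\le Cj^42^{-j}/\eta_j$, and $|\operatorname{supp}v_j|\le C\#G_j\,\eta_j^d$. Hence
\begin{equation}\label{eq:vnorms}
[v_j]_\gamma\le Cj^{-2}\,,\qquad\int|\D v_j|^p\le C\#G_j\,\eta_j^{\gamma q}\le Cj^{6q}2^{-(q-(d+\sigma)/s)j}\,.
\end{equation}
The second bound decays exponentially, by~\eqref{eq:parameters}.

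\subsubsection*{The payoff}
Let $\vartheta:=(1+2^{-\nu/2})/2<1$. Fix $j_0$ such that, for $j\ge j_0$, Lemma~\ref{lem:simplex} applies, $\eta_j<\ell_j$, and $\eta_j\le(1-\vartheta)\rho_j$. Then $v_j$ vanishes unless $z_j^0<z<z_j^6$. Since $\mathbf c_j$ vanishes within distance $\rho_j$ of the dyadic centers, we also have
\begin{equation}\label{eq:vzero}
v_j(z,y)=0\qquad\text{if }|y-Y_\omega(0)|_\infty\le\vartheta\rho_j\text{ for a word }\omega\text{ of length }j\,.
\end{equation}
We define
\[
b:=b^0+\sum_{j\ge1}u_j+\sum_{j\ge j_0}v_j\,.
\]
By~\eqref{eq:unorms} and~\eqref{eq:vnorms}, the series converge in $C^\gamma$ and in $W^{1,p}$. The field $b$ is divergence free and compactly supported in the interior of $\Delta$.

In the original coordinates, put $b_M:=-b_1-\dots-b_d$ and $\pi_i(x):=1+b_i(x)/x_i$. Then $\sum_ix_i\pi_i=1$. It follows that $\pi\in\A^{\gamma,p}$, that its replicator field is $b$, and that $\overline f\equiv1$.

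\subsubsection*{Capture of the process}
Let $\mathcal T$ be the compact subset of $C([0,1];\Delta)$ consisting of the curves
\[
t\mapsto\big(z_0+t,Y_\omega(z_0+t)\big)\,,\qquad z_0\in[-\tfrac12,0]\,,\quad\omega\text{ infinite}\,.
\]

\begin{proposition}\label{prop:capture}
As $N\to\infty$ in $\Ns$, the distance of $\lambda^N$ from $\mathcal T$ in $C([0,1];\Delta)$ tends to zero in probability, uniformly with respect to the starting point in $U\cap\Delta_N$.
\end{proposition}

We need two lemmas. The first says that a tube, once entered, is not disturbed by the corrections made for smaller populations.

\begin{lemma}\label{lem:tube}
Let $j\ge j_0$ and $|\omega|=j$. Then $b(z,y)=(1,Y_\omega'(z))$ on
\[
\mathcal R_\omega:=\{(z,y):z_j^6\le z\le2\,,\ |y-Y_\omega(z)|_\infty\le R\rho_j\}\,.
\]
\end{lemma}

\begin{proof}
For $z\in I_j$ and for $z\ge1$, both sides equal $(1,0)$. For $z\in J_j$ the claim follows from the definition of $u_j$. Let now $z\in I_i\cup J_i$ with $i<j$, and write $\omega|l$ for the first $l$ letters of $\omega$. For $l>i$ we have $r_l(z)=\rho_{l-1}/2$, and
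\[
\rho_{l-1}/2+R\rho_l=\vartheta\rho_{l-1}\le R\rho_{l-1}\,.
\]
Downward induction on $l$ gives $|y-Y_{\omega|i}(z)|_\infty\le\vartheta\rho_i$. If $z\in J_i$, then $u_i(z,y)=(0,r_i'(z)\omega_i)=(0,Y_\omega'(z))$. If $z\in I_i$, then $Y_\omega'(z)=0$, and $v_i$, if present, vanishes by~\eqref{eq:vzero}.
\end{proof}

The second lemma is a Lyapunov inequality. Let $\chi_j:=\sum\zeta_\iota$, where the sum is over all nodes with $z_\iota\in[z_j^1,z_j^5]$. Then $0\le\chi_j\le1$, and $\chi_j=1$ if $z_j^1+\eta_j\le z\le z_j^5-\eta_j$.

\begin{lemma}\label{lem:lyapunov}
Let $j$ be large, $N\in\Ns_j$, and $x=(z,y)\in\Delta_N$ with $z\in I_j$ and $|y|_\infty\le\frac13$. Let $X$ be the increment of the coordinate $y_a$ in one step from $x$, where $1\le a\le n$. Then
\[
\E[V_j(y_a+X)]\le\big(1-2j^4\tau\chi_j(x)\big)V_j(y_a)+CN^{-2}\,.
\]
\end{lemma}

\begin{proof}
Suppose first that $\dist(y_a,2^{-j}\Z)\ge\eta_j$. Every node counted in $\chi_j$ with $\zeta_\iota(x)>0$ is active, because $x\in G_j$. By~\eqref{eq:vgrid},
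\[
\E[X]=\tau\chi_j(x)c_j(y_a)+O(\tau j^4\eta_j)\,.
\]
As $V_j$ is a squared distance, $V_j(y_a+X)\le V_j(y_a)+V_j'(y_a)X+X^2$ and $(V_j')^2=4V_j$. The claim follows from $|X|\le C/N$ and $\tau j^4\eta_j|V_j'|\le N^{-2}$.

Otherwise $y_a=m2^{-j}+t$ with $m\in\Z$ and $|t|<\eta_j$. Put $H:=2^{-j-1}-\rho_j$, so that $H\asymp2^{-j}\gg1/N$. For $|t'|\le H$ we have $V_j(m2^{-j}+t')=(H-|t'|)^2$. The probabilities~\eqref{eq:P} are bounded below on $[-3,3]^d$, so $\E|X|\ge c/N$. Using $\eta_j=o(1/N)$, we get
\[
\E[V_j(y_a+X)]-V_j(y_a)\le-2H(\E|X|-2\eta_j)+CN^{-2}\le-cH/N+CN^{-2}\,.
\]
This suffices, since $2j^4\tau V_j(y_a)\le2j^4H^2/N=o(H/N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
Let $N\in\Ns_j$ with $j$ large. Write $\lambda^N(t)=(z(t),y(t))$ and $\lambda^N(0)=(z_0,y_0)\in U$. All estimates below are uniform in $(z_0,y_0)$. Let
\[
\Gamma_h:=\Big\{\sup_{t\le t_h}|Z^N(t)|\le\rho_j/j\Big\}\,,\qquad\Gamma:=\Gamma_{\lceil1/\tau\rceil}\,.
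\]
The event $\Gamma_h$ depends only on the first $h$ steps, and $\P(\Gamma)\to1$ by~\eqref{eq:doob} and~\eqref{eq:scales}. Let $h_m$ be the first index with $z_0+t_{h_m}\ge z_j^m$, and put $t_*:=t_{h_7}<1$.

We first follow the process up to time $t_*$. On $[-2,2]^d\cap\{z\le z_j^8\}$ we have $|b-(1,0)|\le Cj^42^{-j}$. Moreover $j^42^{-j}+\tau=o(\ell_j)$. By~\eqref{eq:doob} and induction on $h\le h_7$, on $\Gamma_h$ the path stays in this set up to time $t_h$, and
\begin{equation}\label{eq:straight}
|\lambda^N(t)-(z_0+t,y_0)|\le Cj^42^{-j}\qquad\text{for }t\le t_h\,.
\end{equation}
In particular, on $\Gamma_h$, Lemma~\ref{lem:lyapunov} applies at step $h$ whenever $h_2\le h<h_7$, and $\chi_j(\lambda^N(t_h))=1$ if in addition $h<h_4$. Let
\[
\mathsf V_h:=\E\Big[\mathbf 1_{\Gamma_h}\sum_{a=1}^nV_j(y_a(t_h))\Big]\,.
\]
Since $\Gamma_{h+1}\subset\Gamma_h$, we obtain
\[
\mathsf V_{h+1}\le\big(1-2j^4\tau\mathbf 1_{\{h<h_4\}}\big)\mathsf V_h+CN^{-2}\qquad\text{for }h_2\le h<h_7\,.
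\]
Here $2j^4\tau<1$ and $t_{h_4}-t_{h_2}\ge\ell_j$. Therefore
\[
\mathsf V_{h_7}\le Ce^{-2j^4\ell_j}+\frac C{\tau N^2}\le Ce^{-j^2/24}+CN^{-2\theta}=o(\rho_j^2)\,.
\]
By Markov's inequality, with probability tending to one, $\Gamma$ occurs and there is a word $\omega$ of length $j$ such that
\begin{equation}\label{eq:entry}
|y(t_*)-Y_\omega(z(t_*))|_\infty\le\frac{1+R}2\rho_j\,.
\end{equation}

On this event we continue up to time $1$. Put $\hat z(t):=z(t_*)+t-t_*$. As long as the path stays in $\mathcal R_\omega$, Lemma~\ref{lem:tube} and~\eqref{eq:doob} give $|z(t)-\hat z(t)|\le2\rho_j/j$. Since $Y_\omega'$ is uniformly Lipschitz, they also give
\[
\big|y(t)-y(t_*)-Y_\omega(\hat z(t))+Y_\omega(\hat z(t_*))\big|\le C(\rho_j/j+\tau)=o(\rho_j)\,.
\]
By~\eqref{eq:entry}, and because $R>1$ and $z(t_*)=z_j^7+o(\ell_j)$, the path cannot reach $\partial\mathcal R_\omega$ by time $1$. Together with~\eqref{eq:straight}, this yields
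\[
\sup_{t\le1}\big|\lambda^N(t)-(z_0+t,Y_\omega(z_0+t))\big|\le Cj^42^{-j}\,.
\]
Extending $\omega$ to an infinite word changes $Y_\omega$ by at most $C2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Property (i) was checked above. Take well prepared initial laws, and let $\Lambda$ be a limit point along $\Ns$ of the laws of $\lambda^N$ on $C([0,1];\Delta)$. We apply Proposition~\ref{prop:capture} and the portmanteau theorem to the open sets $\{\lambda:\lambda(0)\in U,\ \dist(\lambda,\mathcal T)>\e\}$. It follows that $\Lambda$-almost every path starting in $U$ belongs to $\mathcal T$. Consequently,
\[
\Lambda_t(\mathcal C)\ge\Lambda_0(U\cap\{z>-t\})\qquad\text{for }0<t\le1\,.
\]
Since $\mathcal C$ is negligible, and $\Leb$ is a stationary solution of~\eqref{eq:CE}, this proves (ii).

If $\Lambda_0(U)=1$, it also gives $\Lambda_1(\mathcal C)=1$. For $z_0\le0$, the identity $y_0=Y_\omega(z_0)=\sum_i2^{-i-1}\omega_i$ is a binary expansion of $y_0$. Hence exactly one curve of $\mathcal T$ starts at almost every point of $U$. Thus $\Lambda$ is determined by $\Lambda_0$, and (iii) follows from Lemma~\ref{lem:compact}.
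\end{proof}

\begin{remark}
For $\sigma=0$, the construction works for any infinite set $\Ns$ with at most one element in each interval $(Q_{j-1},Q_j]$, taking that element as $L_j$. So, if $p<M-2$ and $\kappa>0$, every prescribed sequence $N_k\to\infty$ admits a payoff in $\A^{\gamma,p}$ for which the replicator limit fails along a subsequence.
\end{remark}

\section{Large Sobolev exponents}

We conclude by checking that the restriction $p<M-2$ in Theorem~\ref{thm:example} is necessary. The reason is that almost every trajectory is unique in the remaining range. The argument adapts to autonomous H\"older fields the one-sided maximal estimates of Caravenna and Crippa~\cite{CarCri21}; see also~\cite{BruColDeL21}. It uses a logarithmic inequality in the spirit of~\cite{BreWai80} and, for $M=3$, an equi-integrability argument as in~\cite{Jab10}.

\begin{proposition}\label{prop:large}
Let $M\ge3$, $p\ge M-2$, $0<\gamma<1$, and $\frac12<\alpha<1$. For every $\pi\in\A^{\gamma,p}$, the replicator limit holds along $\N$.
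\end{proposition}

\begin{proof}
By Lemma~\ref{lem:compact}, it suffices to show that, for a.e.\ $x\in\Delta$, the curve $\Psi(\cdot,x)$ is the only solution of~\eqref{eq:replicator} on $[0,T]$ starting at $x$. We may assume $p=n$. If $\Sigma$ is an $n$-dimensional cube of side $r\le\frac12$ and $u\in C^\gamma\cap W^{1,n}(\Sigma)$, then
\begin{equation}\label{eq:osc}
\operatorname{osc}_\Sigma u\le Cr\log(1/r)\Big([u]_\gamma+\Big(\fint_\Sigma|\D u|^n\Big)^{1/n}\Big)\,.
\end{equation}
To see this, join a point to $\Sigma$ by a chain of dyadic subcubes, down to side $r^{1/\gamma}$. By Poincar\'e's inequality, each of the $O(\log(1/r))$ steps changes the average of $u$ by at most $C\|\D u\|_{L^n(\Sigma)}$. The last average differs from the point value by at most $C[u]_\gamma r$.

Consider first an interior point $x$ with $b(x)=0$. Discarding a negligible set, we may assume that $\sup_r\fint_{B(x,r)}|\D b|^n<\infty$. Telescoping averages then gives $\fint_{B(x,r)}|b|\le Cr$. Let $m$ be large. By Fubini's theorem and Chebyshev's inequality, for at least half of the radii $r\in(2^{-m-1},2^{-m})$, on every face of $\{x':|x'-x|_\infty=r\}$ the average of $|b|$ is at most $C2^{-m}$ and that of $|\D b|^n$ is at most $C$. By~\eqref{eq:osc}, $|b|\le Cm2^{-m}$ on these faces. A solution thus needs time at least $c/m$ to cross the $m$-th shell. Since $\sum1/m=\infty$, no solution leaves $x$.

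Now let $b(x)\ne0$ and $\lambda:=\Psi(\cdot,x)$. We use repeatedly the following consequence of the density bound for $\Psi$. A function in $L^1(\Delta)$ is integrable along $\lambda$ for a.e.\ $x$, and a sequence converging in $L^1(\Delta)$ has a subsequence converging in $L^1(0,T)$ along $\lambda$ for a.e.\ $x$. Applying this to the gradients of mollifications of $b$, we get $\frac{\mathrm d}{\mathrm dt}b(\lambda)=\D b(\lambda)b(\lambda)$ with $|\D b|(\lambda)\in L^1(0,T)$. By Gronwall's inequality, $b(\lambda)$ never vanishes.

Suppose that another solution agrees with $\lambda$ exactly up to a time $t_0<T$. Some component of $b(\lambda(t_0))$ is nonzero. Call the corresponding coordinate $z$, and the others $y$. There are only $d$ choices, so the negligible sets below can be fixed in advance. Just after $t_0$, the two solutions are graphs $y(z)$ and $\tilde y(z)$, and $r(z):=|y(z)-\tilde y(z)|_\infty$ satisfies
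\[
|r'(z)|\le C\big|b(z,y(z))-b(z,\tilde y(z))\big|\,.
\]
We claim that $r\equiv0$. The time parametrizations then coincide too, which is a contradiction.

If $n\ge2$, let $G:=[b]_\gamma+(\mathsf M|\D b|^n)^{1/n}$, where $\mathsf M$ is the uncentered maximal operator over cubes in the variable $y$. The weak $(1,1)$ inequality gives $G\in L^1(\Delta)$. By~\eqref{eq:osc}, $|r'|\le CG(z,y(z))\,r\log(1/r)$ for a.e.\ $z$, and Osgood's lemma proves the claim.

If $n=1$, let $G_m$ be the average of $|\D b|$ in the variable $y$ over centered intervals of radius $2^{-m}$. Then $G_m\to|\D b|$ in $L^1$, so a subsequence of $G_m(z,y(z))$ is equi-integrable. If $r\not\equiv0$, there are nonoverlapping intervals $H_m$, for all large $m$, on which $r$ passes from $2^{-m-1}$ to $2^{-m}$ without exceeding $2^{-m}$. On $H_m$ we have $|r'|\le C2^{-m}G_m(z,y(z))$. Hence $\int_{H_m}G_m(z,y(z))\d z\ge c>0$, while $|H_m|\to0$. This contradicts equi-integrability.
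\end{proof}

\end{document}
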